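\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{A Short Proof of Two Speedups for Lifted Probabilistic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference aims to answer queries about a relational model without
visiting its unnamed individuals one by one. Poole, Bacchus and Kisynski
gave two results on how much this saves: (1) they characterized the models
for which grounding is polynomial in a population size, and showed that
lifted inference is then polylogarithmic; (2) they showed that lifted
inference is polynomial when random variables have at most one argument,
even where grounding is exponential. We give a short proof of both. The
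characterization becomes a single condition: every connected set of ground
variables has a member whose unnamed individuals appear in all the other
members. If this fails, renaming one path shows that grounding is
exponential. If it holds, ordinary variable elimination on a fixed number
of individuals suffices, with binomial coefficients as exponents. The same
exponents give the second result. No shattering, unification or counting
formulae are needed.
\end{abstract}

\section{Introduction}

Lifted probabilistic inference was introduced by \citet{Poole03}, and
extended with counting by \citet{Braz05} and \citet{Milch08}.
\citet{PBK11} asked whether it ever has to fall back on grounding, and
obtained the two results stated in the abstract. Their argument develops a
lifted search algorithm case by case. It shatters the model, tests
connectedness by following chains of unifications, and repairs the test
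where it is incomplete. It then counts the copies of a variable in a
generic component, maintains counting contexts, and corrects the counts for
coinciding parameters. It also assumes a fast procedure for counting the
solutions of inequality constraints.

Later work clarified parts of this picture. \citet{Taghipour12} treated
disconnected groundings with a group inversion operator, which closes a set
of permutations under composition and takes a root of the resulting
potential. They also reproved the second result, using joint and counting
conversion. \citet{Taghipour13} bounded the cost of lifted inference along
a given first-order decomposition tree. Their bound is logarithmic when no
counting occurs, but they do not show that such a tree exists whenever
grounding is polynomial. \citet{Niepert14} derived the second result from
exchangeability. We are not aware of a proof of the full first result other
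than the original argument.

Much of the machinery in these arguments serves to write intermediate
results as lifted formulas. We avoid it by keeping ordinary ground factors,
but only those on a fixed small set of individuals. One connectivity
condition then yields both the algorithm and the lower bound for grounding.

Several ingredients have earlier sources. Eliminating the variables with
the most parameters first is the order that \citet{Taghipour12} use for
two-parameter models. Indexing subproblems by sets of individuals appears
in \citet{Taghipour13}. Our condition is a relative of the hierarchical and
inversion-free queries of \citet{Dalvi07}, which \citet{Amarilli16} connect
to bounded treewidth and for which \citet{Bova17} prove complementary lower
bounds. The term ``support'' is borrowed from \citet{Gabbay02}. Summing
over histograms, as we do for the second result, is standard
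\citep{Milch08,Niepert14,Beame15}, as is grouping individuals by their
evidence \citep{VdBDavis12}, and we claim no new idea there. The main
simplification is in the first result. The only results we use without
proof are textbook facts about treewidth.

\section{Background}

Individuals belong to disjoint finite \textbf{populations}, one for each
type. A \textbf{parametrized random variable (PRV)} is a functor applied to
constants and typed parameters. We call a PRV without parameters an
\textbf{atom}. Each functor has a finite range with at least two values.

A \textbf{model} is a finite set of \textbf{parfactors} $\tuple{C,V,\phi}$.
Here $V$ is a set of PRVs, $\phi$ is a non-negative table on their values,
and $C$ is a set of inequalities among constants and the parameters of $V$.
Each substitution of individuals for these parameters that satisfies $C$
gives a ground factor. The \textbf{scope} of a factor is its set of atoms.
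The \textbf{ground graph} has the atoms of the ground factors as vertices,
with an edge between any two that share a factor.

The \textbf{weight} of an assignment to all atoms is the product of the
ground factors, and $Z$ is the sum of all weights. A conditional
probability is a ratio of two such sums, in which the query and the
evidence enter as $0/1$ factors on single atoms. So it is enough to compute
$Z$.

\subsection{Lifted Inference}

An individual is \textbf{named} if it occurs in the model, which includes
the query and evidence until Section~\ref{counting}. Let $n_\tau$ be the
number of unnamed individuals of type $\tau$. We fix the model and let the
$n_\tau$ vary. Write $n$ for the largest of them and $n_{\min}$ for the
smallest. To study a single population, or any chosen set of them, name all
members of the others and leave those types out of $n$ and $n_{\min}$.

Throughout, $k$ is the largest number of parameters in a parfactor, and
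``bounded'' means bounded by a constant that depends only on the model. We
count arithmetic operations.\footnote{Some such convention is needed for a
logarithmic bound, since $Z$ can have more than $n$ digits. For rational
tables, all our numbers have polynomially many bits. The algorithm of
Theorem~\ref{main} applies to the table entries a bounded number of sums,
products and powers with exponent at most $n^k$, all on non-negative
numbers. Rounding errors therefore grow by a factor $n^{O(1)}$, and
floating point numbers with $O(\log(n/\varepsilon))$ bits give relative
error $\varepsilon$ in polylogarithmic time.}

\subsection{Ground elimination and search}

As in \citet{PBK11}, grounding means running one of two algorithms on the
ground factors. \textbf{Variable elimination} \citep{Zhang94} repeatedly
multiplies the factors containing an atom and sums the atom out.
\textbf{Search} \citep{Darwiche01,Bacchus09} recurses on a set of factors
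and a partial assignment, the context. It drops from the context any atom
that is in no remaining factor, consults a cache, evaluates fully assigned
factors, and splits the factors into components linked by unassigned atoms.
When none of these steps applies, it branches on an unassigned atom of its
choice. Neither algorithm exploits special values in the tables.

Recall that a tree decomposition of a graph labels the nodes of a tree with
bags of vertices, so that every edge lies in a bag and the bags containing
any one vertex form a nonempty subtree. The \textbf{treewidth} is the least
$w$ for which this can be done with bags of size at most $w+1$. We use two
standard facts \citep[see][]{Bodlaender98}. A graph containing a
subdivision of the complete bipartite graph $K_{m,m}$ has treewidth at
least $m$. In a graph of treewidth $w$, every elimination order forms a
product over more than $w$ atoms, and so takes at least $2^w$ steps.

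Search also takes at least $2^w$ steps, however it chooses its atoms. To
see this, fix a full assignment and follow the calls that agree with it,
continuing after a cache hit from the call that stored the entry. Each
factor is evaluated in a context that covers its scope. Each atom is
branched on once, and stays in the context until it is dropped for good. So
the contexts form a tree decomposition, and one has more than $w$ atoms.
Such a context agrees with less than a $2^{-w}$ fraction of the full
assignments, so there are at least $2^w$ of them.

\section{Lifted Inference by Supports}

\subsection{Symmetry and Supports}

The \textbf{support} $s(u)$ of an atom $u$ is the set of unnamed
individuals among its arguments. We say that $u$ \textbf{mentions} them.
The support of a set of atoms, or of a factor, is the union of the supports
of its atoms. Every ground factor has a support of size at most $k$, and
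the number of atoms with support inside a given set of $k$ individuals is
bounded.

A \textbf{renaming} is a permutation of the unnamed individuals that
preserves types. Constraints are inequalities, so a renaming maps the
collection of ground factors onto itself. All our lifting comes from this
symmetry and the following identity.

\begin{lemma}\label{product}
Let a set $U$ be divided into a bounded number of classes, of sizes
$m_1,\dots,m_r\le n$. The \textbf{profile} of $T\subseteq U$ is the vector
$t$ that counts its members in each class. Suppose that $g(T)$ has a value
$g_t$ depending only on the profile, and that $g(T)=1$ when $|T|>k$. Then
\[
\prod_{T\subseteq U}g(T)\;=\;
\prod_t g_t^{\,\binom{m_1}{t_1}\cdots\binom{m_r}{t_r}},
\]
where $t$ ranges over the profiles of sets of size at most $k$. Given the
$g_t$, this takes $O(\log n)$ operations to evaluate.
\end{lemma}

\begin{proof}
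The exponent counts the sets with profile $t$. There are boundedly many
profiles and each exponent is at most $n^k$, so repeated squaring gives the
bound.
\end{proof}

\subsection{Rooted Models}

A \textbf{root} of a nonempty set of atoms is a member whose support is
contained in the support of every member. A grounding is \textbf{rooted} if
every connected set of atoms in its ground graph has a root. A model is
rooted if its groundings for all population sizes are.

\begin{example}\label{ex-roots}
Consider the following parfactors on one population, each with the
constraint $x\ne y$:
\[
\phi(Q(x),R(x,y)),\qquad \psi(R(x,y),R(y,x)).
\]
With $\phi$ alone the model is rooted, since a connected set is a single
atom or has some $Q(a)$ as its root. With $\psi$ alone it is also rooted,
since adjacent atoms have equal supports. With both it is not, because the
path
\[
Q(a),\ R(a,b),\ R(b,a),\ Q(b)
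\]
has no root. Varying $a$ and $b$ links every two $Q$ atoms by a path of
their own, which is what makes grounding expensive.
\end{example}

These are the only two kinds of behaviour, and this gives the first result.

\begin{theorem}\label{main}
Fix a model, with PRVs of any arity.
\begin{enumerate}
\item[(a)] If it is not rooted, ground elimination and ground search take
$2^{\Omega(n_{\min})}$ steps, whatever order they use.
\item[(b)] If it is rooted, both take polynomial time with a suitable
order. Moreover, $Z$ can be computed in $O(\log n)$ operations, using at
most $k$ unnamed individuals of each type.
\item[(c)] It is rooted if and only if its grounding with every $n_\tau=k$
is rooted.
\end{enumerate}
\end{theorem}

Thus grounding is polynomial exactly for the rooted models, and these can
be recognized without looking at the population sizes.

\subsection{Connected Grounding}

For part (a), we find a path like the one in Example~\ref{ex-roots} and
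copy it.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Take a connected set without a root, and a member $u$ whose support has
least size. Follow a path in the set from $u$ until it first reaches an
atom $v$ with $s(u)\not\subseteq s(v)$. Choose $a\in s(u)\setminus s(v)$.
As $|s(v)|\ge|s(u)|$, we can also choose $b\in s(v)\setminus s(u)$. Every
atom before $v$ mentions $a$. Start the path at the last atom that does not
mention $b$. We obtain a path $P$ whose first atom mentions $a$ but not
$b$, whose last atom mentions $b$ but not $a$, and whose inner atoms, if
any, mention both.

The path $P$ is present in all larger groundings. Suppose it mentions $c$
other individuals, and put $m=\lfloor(n_{\min}-c)/2\rfloor$. Avoiding those
$c$, choose $2m$ distinct unnamed individuals: $a_1,\dots,a_m$ of the type
of $a$, and $b_1,\dots,b_m$ of the type of $b$. Renaming $a$ to $a_i$ and
$b$ to $b_j$, with the other $c$ fixed, gives a path $P_{ij}$. Its first
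atom depends only on $i$ and its last only on $j$. Of the $2m$ chosen
individuals, the first atom mentions just $a_i$, the last just $b_j$, and
each inner atom just $a_i$ and $b_j$. So the paths $P_{ij}$ form a
subdivision of $K_{m,m}$, and the treewidth is at least $m$.
\end{proof}

All atoms of this subdivision mention unnamed individuals, so the bound
also holds if the observed atoms are deleted first.

\subsection{Disconnected Grounding}

For part (b), we eliminate atoms in order of decreasing support size.

\begin{example}
Take $\phi$ alone from Example~\ref{ex-roots}. The atoms with support
$\{a,b\}$ are $R(a,b)$ and $R(b,a)$. They are not connected to each other,
so we sum them out separately. This leaves the table
$g(q)=\sum_r\phi(q,r)$ on each of $Q(a)$ and $Q(b)$. There are $n-1$ pairs
containing $a$, and so
\[
Z=\Bigl(\sum_q g(q)^{n-1}\Bigr)^{n}.
\]
With $\psi$ alone the two atoms are connected and are summed out together,
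giving
\[
Z=\Bigl(\sum_{r,r'}\psi(r,r')\,\psi(r',r)\Bigr)^{\binom n2}.
\]
We count sets of individuals rather than tuples, so nothing is counted
twice.
\end{example}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
\emph{The ground computation.} We keep at most one factor $f_Y$ for each
scope $Y$, multiplying factors whose scopes are equal. For $j=k,\dots,0$,
\textbf{round} $j$ splits the atoms with support of size $j$ into connected
components, two atoms being adjacent if they share a current factor. For
each component, it replaces the factors that meet the component by a
\textbf{message}: their product with the component summed out. A round
preserves $Z$. It makes no choices, so the current factors remain invariant
under renaming. After round $0$ only the number $Z$ is left.

We claim that at the start of round $j$,
\begin{equation}\tag{$*$}\label{star}
\text{a factor containing an atom $u$ with $|s(u)|=j$ has support $s(u)$.}
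\end{equation}
Any two atoms of a current factor are joined in the original ground graph
by a path whose inner atoms have been eliminated. This follows by
induction, as a message only joins neighbours of a connected set that has
been eliminated. Take such a path from $u$ to another atom $v$ of the
factor. It has a root. The inner atoms have supports larger than $j$, so
the root is $u$ or $v$. Since $|s(v)|\le j$, either case gives
$s(v)\subseteq s(u)$. This proves \eqref{star}.

By \eqref{star}, the atoms of a component all have the same support $S$,
and the factors meeting it have support $S$ too. So supports never exceed
size $k$, all tables have bounded size, and ground elimination is
polynomial.

\emph{The lifted computation.} Fix a \textbf{window} $W$ of
$\min(k,n_\tau)$ unnamed individuals of each type $\tau$. Store only the
factors with support inside $W$. There are boundedly many, and every other
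factor is a renaming of one of them. Initially they come from grounding the
model over $W$ and the named individuals.

In round $j$, for a set $S$ of size $j$, let $g_{S,Y}$ be the product of
the messages with scope $Y$ from components with support $S$. When
$S\subseteq W$, it can be computed from the stored factors. For a set $Y$
of surviving atoms with $s(Y)\subseteq W$, the round performs the update
\begin{equation}\label{update}
f_Y\;\gets\;f_Y\prod_{S\supseteq s(Y),\ |S|=j}g_{S,Y}.
\end{equation}
Absent factors count as $1$, and $f_Y$ stays absent if no message has scope
$Y$.

Suppose two sets $S$ in this product have equally many members of each
type. Some renaming maps one to the other and fixes each individual in
$s(Y)$. It fixes each atom of $Y$, so the two tables $g_{S,Y}$ are equal.
Since $j\le k$, every $S$ in the product matches in this way a set inside
$W$. We can therefore evaluate each entry of \eqref{update} by
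Lemma~\ref{product}, with $T=S\setminus s(Y)$ and the types as classes.
Each of the $k+1$ rounds takes $O(\log n)$ operations.

\emph{Ground search.} When search branches, the unassigned atoms of its
factors are connected, so it can branch on a root of them. Along any chain
of calls, the supports of these roots increase under inclusion, and so all
lie in one set of size at most $k$. Each chain thus has boundedly many
branchings. Each factor then takes part in boundedly many calls, and the
search is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Suppose the grounding with every $n_\tau=k$ is rooted, so that \eqref{star}
holds in all its rounds. Larger populations change the exponents used in
\eqref{update}, but not the scopes that are stored. By induction on the
rounds, \eqref{star} continues to hold inside the window, and by symmetry
everywhere. So ground elimination is polynomial for all large populations,
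and the model is rooted by (a). The converse is immediate.
\end{proof}

\subsection{Counting}\label{counting}

Now suppose that every PRV has at most one parameter. This includes all
models with no-argument and single-argument PRVs. If a ground factor can
mention two unnamed individuals, it contains two adjacent atoms with no
root, and grounding is exponential by Theorem~\ref{main}(a). Otherwise,
every connected set contains an atom with empty support or has a single
support throughout, and Theorem~\ref{main}(b) applies. The second result is
that lifted inference is polynomial in either case.

\begin{example}
Take $\phi(F(x),F(y))$ with $x\ne y$ and $F$ Boolean. If $h$ individuals
have $F=1$, multiplying the factors pair by pair gives the weight
\[
\bigl(\phi(1,1)^2\bigr)^{\binom h2}\,
\bigl(\phi(1,0)\phi(0,1)\bigr)^{h(n-h)}\,
\bigl(\phi(0,0)^2\bigr)^{\binom{n-h}2}.
\]
This is Lemma~\ref{product}, with the values of $F$ as classes. There are
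$\binom nh$ assignments for each $h$.
\end{example}

Here the query and evidence may concern any number of individuals, so we no
longer treat them as part of the model.

\begin{theorem}\label{unary}
Fix a model in which every PRV has at most one parameter. For any two
assignments to sets of atoms, the second having positive probability, the
probability of the first given the second can be computed in a number of
operations polynomial in $n$. Apart from reading the two assignments, the
computation uses only counts and at most $k$ unnamed individuals of each
type.
\end{theorem}

\begin{proof}
It suffices to compute the total weight $Z(e)$ of the full assignments that
extend a partial assignment $e$. In a full assignment, let $\sigma$ be the
values of the atoms with empty support. Let the \textbf{state} of an
unnamed individual $a$ be its type together with the values of the atoms
with support $\{a\}$, listed in the same order for all individuals of that
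type. There are boundedly many choices of $\sigma$ and boundedly many
states.

Let $g(T)$ be the product of the ground factors with support exactly $T$.
It is $1$ if $|T|>k$. Otherwise, by symmetry, it is a number $g_{\sigma,t}$
determined by $\sigma$ and the profile $t$ of states in $T$, and it can be
evaluated inside the window. If $h_c$ individuals are in state $c$,
Lemma~\ref{product} gives the weight as
\[
w(\sigma,h)=\prod_t g_{\sigma,t}^{\ \prod_c\binom{h_c}{t_c}}.
\]
Group the unnamed individuals by their type and by what $e$ says about
their atoms. There are boundedly many groups $G$. Let $h_{G,c}$ count the
members of $G$ in state $c$, so that $h_c=\sum_G h_{G,c}$. Then
\[
Z(e)=\sum_{\sigma}\ \sum_{(h_{G,c})} w(\sigma,h)
\prod_G\frac{|G|!}{\prod_c h_{G,c}!}.
\]
Here $\sigma$ agrees with $e$, the counts for $G$ add up to $|G|$, and they
are zero for the states that $G$ excludes. There are boundedly many counts,
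each at most $n$, so the sum has polynomially many terms. Each term takes
polynomially many operations.
\end{proof}

\section{Conclusion}

We have proved the two results of \citet{PBK11}, for any number of
populations and any finite ranges:
\begin{itemize}
\item Grounding is polynomial exactly when the model is rooted, and is
exponential otherwise. For a rooted model, lifted inference takes
$O(\log n)$ operations.
\item When each PRV has at most one parameter, arbitrary conditional
queries take polynomially many operations.
\end{itemize}
These are statements about what lifted inference can achieve. We have
proved them with simpler algorithms, rather than by verifying the search
procedure of that paper.

The two arguments can also be combined. If $k=2$, then \eqref{star} holds
in round $2$ for every model. After that round the factors are still
invariant under renaming, and every atom mentions at most one individual,
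which is all that the proof of Theorem~\ref{unary} needs. This recovers the
polynomial bound of \citet{VdB11} for two-parameter models. We have not
tried to minimize the degree of the polynomial; see \citet{Zheng26} for
recent work on that question.

\end{document}
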